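\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1~~}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}

\title{\Large\bf Learning algorithms for backoff models and pattern-based CRFs\\ with unknown patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction of a string of length $n$ over an alphabet $D$ under logarithmic loss. The learner competes with the best {\em pattern-based model} in hindsight, and knows neither its patterns nor their weights. Locally normalized models of this kind include all backoff language models. Globally normalized ones are pattern-based random fields.

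We give a polynomial-time predictor with regret $O(s\log|D|\log n)$ against every local model with $s$ patterns, whatever their lengths and weights. A second predictor has regret $O(s\log|D|\log^4n)$ and takes $O(\log|D|\log^4 n)$ time per letter. Known bounds for context-tree methods grow with the pattern lengths, and can be quadratic in $s$ even for patterns of length two. Both predictors also compete with global models, with $s$ replaced by the number of distinct prefixes of patterns. The bounds are optimal up to logarithmic factors. In addition, we obtain an agnostic learner for position-dependent random fields from independent samples.
\end{abstract}

This paper addresses the {\em sequential prediction} problem. In round $t=1,\ldots,n$ a learner sees the history $h_t=\#x_1\ldots x_{t-1}$, where $\#$ is a start symbol. It announces a distribution $Q(\cdot|h_t)$ on a finite alphabet $D$ and then observes $x_t$. Its loss is $\Loss(Q)=\sum_t\ln(1/Q(x_t|h_t))$, and its {\em regret} against a model is the difference of the two losses. No assumption is made on the string $x$.

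The classical models for this task are context trees, which store a whole distribution on $D$ for each context. When $D$ is large, as it is for words of a natural language, one uses {\em backoff models} instead~\cite{Katz,KneserNey}. These store probabilities only for selected pairs of a context and a letter, and inherit all other probabilities from a shorter context after rescaling.

We study a more general form. Let $\Gamma$ be a finite set of words, called {\em patterns}, with weights $c_\gamma>0$. Let $\phi(w)$ be the product of $c_\gamma$ over those $\gamma\in\Gamma$ that are suffixes of $w$. The {\em local model} with these parameters is
\begin{equation}
q(a|h)=\frac{\phi(ha)}{\sum_{a'\in D}\phi(ha')}\,.
\label{eq:local}
\end{equation}
Normalizing once for the whole string gives the {\em global model}
\begin{equation}
p(x)=\frac1Z\prod_{t=1}^n\phi(x_1\ldots x_t),\qquad x\in D^n .
\label{eq:global}
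\end{equation}
This is the pattern-based CRF of~\cite{Ye,TK} for a fixed observation and with position-independent weights. Position-dependent weights are treated in Section~\ref{sec:iid}.

\runin{Learning} Takhanov and Kolmogorov~\cite{TK} assume that the model is given, and remove a factor $|D|$ from the time needed for {\em inference}. We ask the corresponding question about {\em learning}:
\begin{quote}
Can an efficient learner, given neither $\Gamma$ nor $c$, have regret nearly linear in the number of patterns and only logarithmic in $n$ and $|D|$?
\end{quote}
Averaging over all candidate sets $\Gamma$ takes time exponential in $|\Gamma|$. The usual dynamic programming over trees does not apply directly, because the denominator in~\eqref{eq:local} couples the patterns of different letters. We have not found this question posed in exactly this form. It is the quantitative version of two long-studied problems: extending context-tree guarantees to large alphabets~\cite{BEY,BE}, and selecting the patterns of a backoff model or a CRF~\cite{Stolcke,Vieira,Lavergne}.

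We answer it affirmatively. Denote $k=\lceil\log_2|D|\rceil$ and $s=|\Gamma|$, and let $P$ be the number of distinct non-empty prefixes of words in $\Gamma$. Our results are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & regret, local models & regret, global models & time per round\\ \hline
Algorithm~\ref{alg:mix} & $O(ks\log n)$ & $O(kP\log n)$ & $O(kn^2)$\\
Algorithm~\ref{alg:fast} & $O(ks\log^4 n)$ & $O(kP\log^4 n)$ & $O(k\log^4n)$\\
any algorithm & $\Omega(s\log(n|D|/s))$ & $P\ln|D|-O(\log 2P)$ &
\end{tabular}
\end{center}
The upper bounds hold for all $\Gamma$ and $c$ simultaneously. They involve no bound on the weights or on the order of the model, and no mixing condition. For local models with $s\le n^{0.99}$, Algorithm~\ref{alg:mix} is optimal up to a factor $O(\min\{\log|D|,\log n\})$. We do not know whether this factor can be removed. Our learners are improper: they predict, but do not output a set of $s$ patterns.

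The starting point is the main idea of~\cite{TK}. There, partial labelings are classified by the longest pattern prefix with which they end. Each class is a set from a nested family minus its children, and all classes together have a description whose size does not depend on $D$. We apply this classification separately at each node of a binary tree over the alphabet. A pattern then affects only $k$ nodes, and the coupling through the denominator disappears. Two difficulties remain. The classes must be learned at a price that does not depend on the pattern lengths, and a global model must be compared with a local one although its conditional probabilities vary with the position.

\runin{Related work} The closest results concern context-tree weighting (CTW)~\cite{WST} and its relatives: mixtures over node-based and edge-based prunings~\cite{HS,PS}, and codes for trees with compressed edges~\cite{MSW}. Their bounds charge for a separate distribution in every context. Estimators designed for large alphabets~\cite{Hutter,Feder} lower the charge for letters that are rare or absent, but it is still paid in each context. Decomposing the alphabet by a binary tree is due to Tjalkens, Volf and Willems~\cite{TVW}. Begleiter and El-Yaniv~\cite{BE} bound the regret of this method in terms of full context trees at the nodes.

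To compare, take $\Gamma=\{a,aa\mid a\in D\}$ with generic weights of order one, so that $s=2|D|$. As a context tree this model has $|D|$ different distributions of full support. For large $n$ the bounds above are then of order $s^2\log n$, and ours is $O(s\log s\log n)$. Given our Lemma~\ref{lem:split}, one could also run the mixture of~\cite{PS} at every node of the alphabet tree, but its bound would grow with the total length of the patterns.

Generic online regression does not give the desired bound either. Bayesian methods pay for every candidate feature~\cite{KakadeNg}, while multiplicative updates~\cite{KW} pay for $\sqrt n$ and for the norm of the weights. PPM~\cite{CW} and the sequence memoizer~\cite{Wood} do share information across contexts, but we know of no such guarantee for them. The same is true of the methods for pruning or fitting backoff models~\cite{Stolcke,Suresh} and for selecting CRF patterns~\cite{McCallum,Vieira,Lavergne}. Algorithms for general Markov random fields~\cite{KM} take time exponential in the order of the potentials and need bounded weights.

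Svete et al.~\cite{Svete} use a tree of partial sums over the alphabet for inference in automata with backoff arcs. Lemma~\ref{lem:split} is a statistical counterpart of that device. Other borrowed tools are credited where they are used.

\section{Notation and preliminaries}
We assume that $n\ge2$ is known and that $2\le|D|\le2^n$, so $k\le n$. As in~\cite{TK}, an arithmetic operation has unit cost.
\begin{itemize}
\item The empty word is $\varepsilon$. We write $w=\ast\alpha$ if $\alpha$ is a suffix of $w$.
\item A {\em context} is a word in $D^*\cup\#D^*$. A pattern of a local model has the form $\alpha a$, where $\alpha$ is a context and $a\in D$. Contexts longer than $n$ never match, and are discarded.
\item For a set $C$ of words containing $\varepsilon$, let $G[C]$ be the tree on $C$ in which the parent of a word is its longest proper suffix in $C$.
\item For $\theta\in[0,1]$ let $B(\theta,1)=\theta$, $B(\theta,0)=1-\theta$ and $\ell(\theta,y)=-\ln B(\theta,y)$.
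\item The {\em clipped loss} of a local model is
\[
\Lambda(q)=\sum_t\min\Big\{\ln\frac1{q(x_t|h_t)},\;k\ln(n+1)\Big\}\;\le\;\Loss(q).
\]
We will compete with $\Lambda(q)$. This stronger guarantee is needed for global models.
\item Some rounds may be announced as {\em unscored}. In such a round $x_t$ is a side symbol outside $D$ and no prediction is made. The symbol enters later histories, and contexts may contain it. Sections~\ref{sec:mix} and~\ref{sec:fast} allow such rounds, and losses are summed over the scored ones. Only Section~\ref{sec:iid} uses this option.
\end{itemize}

\noindent{\bf Example 1~} {\em A backoff model lists a probability $q(a|\alpha)>0$ for each $\alpha a\in\Gamma$. For the other letters it sets $q(a|\alpha)=\kappa_\alpha q(a|\alpha')$. Here $\alpha'$ is $\alpha$ without its first symbol, $\kappa_\alpha>0$ is a normalizing constant, and $\varepsilon$ backs off to the uniform distribution. Induction on $|\alpha|$ gives the well-known fact that this is the local model with the same $\Gamma$ and $c_{\alpha a}=q(a|\alpha)/(\kappa_\alpha q(a|\alpha'))$. (Take $\kappa_\alpha=1$ if all letters are listed.) Zero probabilities are covered by taking limits, since our bounds do not depend on the weights.}

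\medskip\noindent{\bf Example 2~} {\em Let $\Pi$ consist of $\varepsilon$ and some patterns, and let $v_\alpha>0$ for $\alpha\in\Pi$. Let $\sigma(w)$ be the longest suffix of $w$ in $\Pi$. Then $q(a|h)\propto v_{\sigma(ha)}$ is a local model with $|\Pi|-1$ patterns. Indeed, put $c_\beta=v_\beta/v_\alpha$ when $\alpha$ is the parent of $\beta$ in $G[\Pi]$; then $\phi(w)=v_{\sigma(w)}/v_\varepsilon$.}

\medskip\noindent The paper has five parts.\\
{\bf Sec.~\ref{sec:mix}}: regret $O(ks\log n)$ against local models, by message passing.\\
{\bf Sec.~\ref{sec:fast}}: regret $O(ks\log^4n)$ in polylogarithmic time per round.\\
{\bf Sec.~\ref{sec:global}}: a reduction from global models to local models with $P$ patterns.\\
{\bf Sec.~\ref{sec:iid}}: learning position-dependent global models from independent samples.\\
{\bf Sec.~\ref{sec:lower}}: lower bounds.

\runin{Alphabet tree} Split $D$ recursively into two parts whose sizes differ by at most one. This gives a binary tree of depth $k$ with leaves $D$. Let $D_u$ be the set of letters below node $u$, and let $u0,u1$ be the children of an internal node $u$. From now on $u$ always denotes an internal node. We define
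\[
\theta^\circ_u=|D_{u1}|/|D_u|\in[\tfrac13,\tfrac23],\qquad T_u=\{t\mid x_t\in D_u\}.
\]
For $t\in T_u$ let $y_{t,u}\in\{0,1\}$ indicate the child of $u$ that contains $x_t$. Each round belongs to at most $k$ sets $T_u$.

Both algorithms define, from $h_t$ alone, a probability $\widehat\theta_{t,u}$ of moving from $u$ to $u1$. The prediction $Q(\cdot|h_t)$ is the distribution of the leaf reached from the root. Therefore
\begin{equation}
\Loss(Q)=\sum_u\sum_{t\in T_u}\ell(\widehat\theta_{t,u},y_{t,u}).
\label{eq:chain}
\end{equation}
Evaluating $Q(a|h_t)$, sampling a letter and updating on $x_t$ each involve at most $k$ nodes. By the {\em time per round} we mean the time for any of these operations.

\runin{Splitting a local model} Let $\Theta=\{\frac1{n+1},\ldots,\frac n{n+1}\}$. Suppose that $C_u$ is a set of contexts, each with a label in $\Theta$. We then write $\theta_u(h)$ for the label of the longest suffix of $h$ in $C_u$. If there is no such suffix, we put $\theta_u(h)=\theta_u^\circ$.

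\begin{lemma}\label{lem:split}
For every local model $q$ with $s$ patterns there are labeled sets $C_u$ such that $\sum_u|C_u|\le ks$ and, for every $x$,
\[
\sum_u\sum_{t\in T_u}\ell(\theta_u(h_t),y_{t,u})\le\Lambda(q)+k .
\]
\end{lemma}
\begin{proof}
Take $C_u=\{\alpha\mid\alpha a\in\Gamma\text{ for some }a\in D_u\}$. A pattern contributes to at most $k$ of these sets. Consider
\[
\rho_u(h)=\frac{\sum_{a\in D_{u1}}\phi(ha)}{\sum_{a\in D_u}\phi(ha)}\in(0,1).
\]
This ratio depends only on which members of $C_u$ are suffixes of $h$. These members are determined by the longest of them, and if there are none then $\rho_u(h)=\theta^\circ_u$. The product of $B(\rho_u(h_t),y_{t,u})$ along the path to $x_t$ telescopes to $q(x_t|h_t)$.

Label a context $\alpha\in C_u$ by $\theta=\lceil n\rho\rceil/(n+1)$, where $\rho=\rho_u(\alpha)$. For both values of $y$ we have $B(\theta,y)\ge\frac n{n+1}B(\rho,y)$ and $B(\theta,y)\ge\frac1{n+1}$. These inequalities also hold when $\theta=\rho=\theta^\circ_u$. Hence round $t$ contributes at most $\ln(1/q(x_t|h_t))+k/n$, and also at most $k\ln(n+1)$.
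\end{proof}

\section{Local models: $O(ks\log n)$ regret}\label{sec:mix}
At each node $u$ we average over all labeled sets of contexts. The prior is a tree analogue of those used for tracking a switching expert~\cite{HW}. Each context is independently {\em marked} with probability
\[
\eta=1/(2kn^2+1),
\]
and a marked context gets an independent uniform label from $\Theta$. A mark costs the same at every depth, so the pattern lengths will not appear in the bound.

Node $u$ keeps messages $M(\alpha,\theta)$ and $W(\alpha,\theta)$ for contexts $\alpha$ and values $\theta\in\Theta\cup\{\theta^\circ_u\}$. All messages are initially $1$. They are stored, in a trie of reversed contexts, only after they have been touched.

\begin{algorithm}[h]
\caption{Processing outcome $y$ at node $u$ in round $t$}\label{alg:mix}
\begin{algorithmic}[1]
\STATE set $g(\theta):=B(\theta,y)$ for all $\theta$
\STATE go through the suffixes $\alpha$ of $h_t$, from $h_t$ down to $\varepsilon$; execute each of the following lines for all $\theta$
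\begin{align*}
M(\alpha,\theta)&:=M(\alpha,\theta)\,g(\theta)\\
W'(\theta)&:=(1-\eta)M(\alpha,\theta)+\frac\eta n\sum_{\theta'\in\Theta}M(\alpha,\theta')\\
g(\theta)&:=W'(\theta)/W(\alpha,\theta)\\
W(\alpha,\theta)&:=W'(\theta)
\end{align*}
\STATE return $g(\theta^\circ_u)$
\end{algorithmic}
\end{algorithm}

The prediction $\widehat\theta_{t,u}$ is the value returned for $y=1$, with the changes to the messages undone. After seeing $x_t$ we run the procedure with $y=y_{t,u}$ at every node $u$ with $t\in T_u$, and keep the changes.

\begin{theorem}\label{th:mix}
For every $x$ and every local model $q$ with $s$ patterns, Algorithm~\ref{alg:mix} satisfies
\[
\Loss(Q)\le\Lambda(q)+ks\ln(3kn^3)+k+1 .
\]
\end{theorem}

\runin{Complexity} A history has at most $n+1$ suffixes, and each takes $O(n)$ operations. A round therefore takes $O(kn^2)$ time. We never enumerate the children of a context: the division in step 2 cancels the old contribution of the only child that has changed. This is a multiplicative form of the subtraction in~\cite{TK}.

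\subsection{Proof of Theorem~\ref{th:mix}}
Fix $u$. Let $\theta^{\ge d}(h;\theta)$ be the label of the longest marked suffix of $h$ among those of length at least $d$, or $\theta$ if there is none. We claim that
\begin{equation}
W(\alpha,\theta)=\mathbb E\prod_tB\big(\theta^{\ge|\alpha|}(h_t;\theta),y_{t,u}\big),\qquad
M(\alpha,\theta)=\mathbb E\prod_tB\big(\theta^{\ge|\alpha|+1}(h_t;\theta),y_{t,u}\big),
\label{eq:inv}
\end{equation}
where both products are over the rounds $t\in T_u$ processed so far that satisfy $h_t=\ast\alpha$.

The right-hand sides of~\eqref{eq:inv} obey three relations.
\begin{itemize}
\item Conditioning on the mark and the label of $\alpha$ gives the formula for $W'$ in step 2.
\item If $\alpha$ is the history $h_t$ of a processed round, then $M(\alpha,\theta)=B(\theta,y_{t,u})$.
\item If $\alpha$ does not start with $\#$, then $M(\alpha,\theta)=\prod_bW(b\alpha,\theta)$ over all symbols $b$, because different factors depend on disjoint sets of contexts.
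\end{itemize}
A new round changes only the quantities of suffixes of $h_t$, and it changes one factor in each product of the third relation. Step 2 performs exactly these changes. This proves~\eqref{eq:inv} by induction.

Let $Z_u=W(\varepsilon,\theta^\circ_u)$. The procedure returns the ratio of the new value of $Z_u$ to the old one. Since $B(\theta,0)+B(\theta,1)=1$, the ratios for $y=0$ and $y=1$ sum to one. The ratio is therefore $B(\widehat\theta_{t,u},y)$, and by~\eqref{eq:chain} we get $\Loss(Q)=-\sum_u\ln Z_u$ at the end of the sequence.

Take the sets $C_u$ from Lemma~\ref{lem:split}. Let $S_u$ be the set of suffixes of histories $h_t$ with $t\in T_u$. Only marks in $S_u$ affect $Z_u$. Consider the event that the marked members of $S_u$ are exactly those in $C_u$, with the prescribed labels. Restricting the expectation to this event gives
\[
Z_u\ge(\eta/n)^{|C_u|}(1-\eta)^{|S_u|}\prod_{t\in T_u}B(\theta_u(h_t),y_{t,u}).
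\]
We have $\sum_u|S_u|\le k\sum_{t=1}^n(t+1)\le2kn^2$. Also, $(1-\eta)^{2kn^2}\ge1/e$ and $n/\eta\le3kn^3$. Taking logarithms, summing over $u$ and applying Lemma~\ref{lem:split} proves the theorem. \qed

\section{Local models: $O(k\log^4n)$ time per round}\label{sec:fast}
Algorithm~\ref{alg:mix} visits every suffix of the history. We now visit only polylogarithmically many, near the lengths at which the number of past occurrences drops below a power of two. This resembles the use of light edges in~\cite{ST}. The difficulty is that these lengths move as the counts grow, while a fixed pattern may be charged only a polylogarithmic number of times.

Let $N=2^\lambda$ be the smallest power of two greater than $n$. For $d\in[0,N]$ let $H_t(d)$ consist of the last $d$ symbols of the padded history $\ldots\#\#x_1\ldots x_{t-1}$. A context $\alpha$ is a suffix of $h_t$ if and only if $H_t(|\alpha|)=\alpha$. Consider the set $O_t(d)=\{t'\le t\mid H_{t'}(d)=H_t(d)\}$, which contains $t$.
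\begin{itemize}
\item The {\em rank} is $r_t(d)=\lfloor\log_2|O_t(d)|\rfloor\in[0,\lambda-1]$ for $d<N$. By convention $r_t(N)=-1$. The rank is non-increasing in $d$.
\item The {\em name} of the word $H_t(d)$ is $\nu_t(d)=\min O_t(d)$, written with $\lambda$ bits. A word keeps its name in all rounds, and different words of the same length have different names.
\item An interval $[i,j]\subseteq[0,N]$ is {\em dyadic} if $j-i$ is a power of two that divides $i$.
\end{itemize}

We use the {\em specialists} algorithm of Freund et al.~\cite{FSSW}; the new part is the choice of specialists. A specialist is a tuple $e=(i,j,r,\nu,\pi)$. Here $[i,j]$ is dyadic, $r\in[0,\lambda-1]$, $\nu$ is a string of $\lambda$ bits, and $\pi$ is a string of at most $\lambda$ bits. It is {\em awake} in round $t$ if
\begin{equation}
r_t(i)=r>r_t(j),\qquad\nu_t(i)=\nu,\qquad\pi\text{ is a prefix of }\nu_t(j).
\label{eq:awake}
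\end{equation}
The number of specialists is $J\le4\lambda N^3$.

At node $u$, specialist $e$ predicts $\theta_e=(m_1+1)/(m_0+m_1+2)$. Here $m_y$ counts the earlier rounds of $T_u$ in which $e$ was awake and the outcome was $y$. There is also one {\em default} specialist, which is always awake and predicts $\theta^\circ_u$. Each node has its own weights and counters, stored only once they have been touched.

\begin{algorithm}[h]
\caption{Prediction in polylogarithmic time}\label{alg:fast}
\begin{algorithmic}[1]
\STATE initialize: at each node the default specialist has weight $\frac{kn}{kn+1}$, and every other one has weight $\frac1{(kn+1)J}$
\STATE in round $t$ find the set $A_t$ of awake specialists; at node $u$ predict
\[
\widehat\theta_{t,u}:=\sum_{e\in A_t}w_e\theta_e\Big/\sum_{e\in A_t}w_e
\]
\STATE after seeing $x_t$, for each $u$ with $t\in T_u$ and each $e\in A_t$ set
\[
w_e:=w_e\,B(\theta_e,y_{t,u})/B(\widehat\theta_{t,u},y_{t,u})
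\]
and update the counters of $e$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
(a) For every $x$ and every local model $q$ with $s\ge1$ patterns, Algorithm~\ref{alg:fast} satisfies $\Loss(Q)\le\Lambda(q)+O(ks\log^4n)$.\\
(b) It can be implemented deterministically in $O(k\log^4n)$ time per round.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:fast}(a)}
A {\em block} is an initial segment, in the order of time, of the set of rounds in which some non-default specialist is awake.

\begin{lemma}\label{lem:block}
For every node $u$, block $I$ and $\theta\in(0,1)$,
\[
\sum_{t\in I\cap T_u}\ell(\widehat\theta_{t,u},y_{t,u})\le\sum_{t\in I\cap T_u}\ell(\theta,y_{t,u})+O(\log n).
\]
\end{lemma}
\begin{proof}
Step 3 preserves the total weight at $u$, so no weight ever exceeds $1$. Consider the weight of the specialist $e$ that defines $I$, just after the last round of $I$. It equals the initial weight times the product of $B(\theta_e,y_{t,u})/B(\widehat\theta_{t,u},y_{t,u})$ over $t\in I\cap T_u$. Hence on these rounds the node loses at most $\ln((kn+1)J)=O(\log n)$ more than $e$ does.

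If these rounds contain $m_0$ zeros and $m_1$ ones, then $e$ gives them probability
\[
\frac{m_0!\,m_1!}{(m_0+m_1+1)!}\ge\frac{\theta^{m_1}(1-\theta)^{m_0}}{n+1}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partition}
Let $C$ be a non-empty set of contexts. The rounds can be partitioned into $O(|C|\lambda^3)$ blocks so that, within each block, the longest suffix of $h_t$ in $C$ is always the same or is always absent.
\end{lemma}

These two lemmas imply part (a). Take the sets $C_u$ from Lemma~\ref{lem:split}. If $C_u\ne\varnothing$ then $\theta_u(h_t)$ is constant on each block of the partition for $C_u$. Node $u$ thus loses at most $O(|C_u|\log^4n)$ more than $\theta_u(\cdot)$ does. If $C_u=\varnothing$ then $\theta_u(\cdot)$ is the default specialist, and the weight argument above bounds the excess by $\ln(1+\frac1{kn})$. At most $kn$ nodes have $T_u\ne\varnothing$, so such nodes contribute at most $1$ in total. It remains to sum over $u$ and to prove Lemma~\ref{lem:partition}.

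\begin{proof}[Proof of Lemma~\ref{lem:partition}]
For a word $\beta$ let $X(\beta)=\{t\mid H_t(|\beta|)=\beta\}$. A {\em cell} is a set of the form
\begin{equation}
X(\beta)-\bigcup_{\gamma\in F}X(\gamma),
\label{eq:cell}
\end{equation}
where $[|\beta|,j]$ is dyadic for some $j$, and $F$ is a possibly empty set of words of length $j$ that end with $\beta$. The {\em size} of this cell is $|F|+1$.

\runin{Step 1: cells of total size $O(|C|\lambda)$.} Let $\overline C$ be the closure of $C\cup\{\varepsilon\}$ under taking longest common suffixes. Besides $\varepsilon$, this adds only branching nodes of the trie of reversed words, so $|\overline C|\le2|C|$. The longest suffix of a history in $\overline C$ determines its longest suffix in $C$.

Let $\beta\in\overline C$ have children $\gamma_1,\ldots,\gamma_m$ in $G[\overline C]$. The rounds whose longest suffix in $\overline C$ is $\beta$ form the set $X(\beta)-\bigcup_lX(\gamma_l)$. These are the classes used in~\cite{TK}. Let $\beta_l$ be the suffix of $\gamma_l$ of length $|\beta|+1$. The words $\beta_l$ are distinct because $\overline C$ is closed. The class of $\beta$ is therefore the disjoint union of
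\[
X(\beta)-\bigcup_lX(\beta_l)\qquad\text{and}\qquad X(\beta_l)-X(\gamma_l),\quad l=1,\ldots,m.
\]
The first set is a cell of size $m+1$, since $|\beta|+1\le n+1\le N$. For each of the others, split $[|\beta_l|,|\gamma_l|]$ into at most $2\lambda$ dyadic intervals. The suffixes of $\gamma_l$ at their endpoints divide $X(\beta_l)-X(\gamma_l)$ into cells of size $2$. Summing over $\beta$ gives total size $O(|C|\lambda)$.

\runin{Step 2: a cell is a disjoint union of at most $2\lambda^2(|F|+1)$ blocks.} Consider a non-empty cell~\eqref{eq:cell}. Put $i=|\beta|$ and let $\nu$ be the name of $\beta$. Words of $F$ that never occur can be dropped. Fix $r\in[0,\lambda-1]$ and consider the rounds of the cell with $r_t(i)=r$. There are two cases.

\medskip\noindent{\bf Case 1}: $r_t(j)<r$. Take the $\lambda$-bit strings that are not names of words in $F$. They form a disjoint union of at most $\lambda|F|+1$ sets, each consisting of all strings with a given prefix $\pi$. By~\eqref{eq:awake}, the rounds of this case are exactly the disjoint union of the awake sets of the corresponding specialists $(i,j,r,\nu,\pi)$.

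\medskip\noindent{\bf Case 2}: $r_t(j)=r$. Then $1\le j<N$. Split $[j,N]$ into $m\le\lambda$ dyadic intervals with endpoints $j=d_0<\ldots<d_m=N$. Since $r_t(N)=-1$, the rounds of this case are partitioned by the sets
\[
I_l=\{t\text{ in the cell}\mid r_t(i)=r_t(d_l)=r>r_t(d_{l+1})\},\qquad l=0,\ldots,m-1 .
\]
We show that every non-empty $I_l$ is a block.

First, $H_t(d_l)$ is the same word $\gamma$ for all $t\in I_l$. Otherwise, take $t<t'$ in $I_l$ with different words. Both words end with $\beta$, and each has occurred at least $2^r$ times by round $t'$. Then $r_{t'}(i)\ge r+1$, a contradiction.

Now let $e$ be the specialist with interval $[d_l,d_{l+1}]$, rank $r$, the name of $\gamma$, and empty $\pi$. It is awake throughout $I_l$. Conversely, suppose that $e$ is awake in round $t$. Then $H_t(d_l)=\gamma$. This puts $t$ in the cell, because membership depends only on $H_t(j)$ and $j\le d_l$. Moreover $r_t(i)\ge r$, and $t\in I_l$ if and only if equality holds. The rank of the fixed word $\beta$ never decreases with time, so $I_l$ is an initial segment of the awake set of $e$.

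\medskip The two cases give at most $\lambda|F|+1+\lambda$ blocks for each of the $\lambda$ values of $r$. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fast}(b)}
We use the doubling technique of~\cite{KMR}. For each round $t$ and each $g\in[0,\lambda]$ we store an identifier $\mathrm{id}_g(t)$ of the word $H_t(2^g)$. The identifier $\mathrm{id}_0(t)$ is the symbol itself. We obtain $\mathrm{id}_{g+1}(t)$ by looking up the pair $(\mathrm{id}_g(t),\mathrm{id}_g(\max\{1,t-2^g\}))$ in a balanced search tree, inserting it if it is new. This takes $O(\lambda^2)$ time per round. By trying $g=\lambda,\ldots,0$ in turn, we can then find the longest common suffix of two different padded histories, and their first mismatch, in $O(\lambda)$ time.

Keep the rounds $1,\ldots,t$ in another balanced search tree, ordered by their padded histories read from right to left. Each subtree stores its size and its smallest round. The set $O_t(d)$ is a contiguous range in this order, and its ends are found with $O(\lambda)$ comparisons. Thus $r_t(d)$ and $\nu_t(d)$ can be computed in $O(\lambda^2)$ time.

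The function $r_t(\cdot)$ drops at most $\lambda$ times. So for each of the $\lambda+1$ lengths, at most $\lambda$ dyadic intervals satisfy $r_t(i)>r_t(j)$. A dyadic interval that contains one with this property has the property too. A search downwards from $[0,N]$ therefore finds all of them with $O(\lambda^2)$ queries, in $O(\lambda^4)$ time.

Each interval found gives $\lambda+1$ awake specialists, so $|A_t|=O(\lambda^3)$. A node keeps its touched specialists in a balanced search tree with at most $J+1$ entries, so an access takes $O(\lambda)$ time. Visiting $k$ nodes takes $O(k\lambda^4)$ time. \qed

\section{Global models}\label{sec:global}
In this section $\Gamma$ consists of non-empty words over $D$, and all rounds are scored. The conditional distribution of $x_t$ under~\eqref{eq:global} depends on the remaining length $n-t$. Since the weights are arbitrary, we cannot assume that this dependence dies out quickly. We avoid it by choosing the local model after $x$ is known, which is allowed because our regret bounds hold for all local models at once.

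Call a distribution $p$ on $D^n$ {\em $\Gamma$-invariant} if $p(x)$ depends only on the number of occurrences in $x$ of each word of $\Gamma$. Global models are $\Gamma$-invariant. So are their mixtures, and so are models whose energy is a non-linear function of these counts.

\begin{theorem}\label{th:global}
Let $p$ be $\Gamma$-invariant and let $p(x)>0$. There is a local model $q$ with $P$ patterns such that
\[
\Lambda(q)\le\ln\frac1{p(x)}+(P+1)(k+1)\ln(n+1).
\]
\end{theorem}

Theorems~\ref{th:mix} and~\ref{th:fast} now give the following, with no change to the algorithms.
\begin{corollary}
For every non-empty $\Gamma$ and every $\Gamma$-invariant $p$, the regrets of Algorithms~\ref{alg:mix} and~\ref{alg:fast} against $p$ are $O(kP\log n)$ and $O(kP\log^4n)$ respectively.
\end{corollary}

\runin{Remark 1} The proof shows that many strings have the same probability as $x$. For Markov chains, such strings are usually counted by fixing the number of uses of every transition~\cite{Whittle}. Here there can be $(P+1)|D|$ transitions, and that would bring back the factor $|D|$. We fix only the number of visits to each state, and count by means of a permanent. Permanents were used in a similar way for contingency tables in~\cite{Barvinok}.

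\subsection{Proof of Theorem~\ref{th:global}}
We use Gurvits's form of the van der Waerden inequality~\cite{Gurvits}: every non-negative $m\times m$ matrix $A$ satisfies
\begin{equation}
\operatorname{per}A\ge\frac{m!}{m^m}\,\inf_{z_1,\ldots,z_m>0}\frac{\prod_i\sum_jA_{ij}z_j}{\prod_jz_j}\,.
\label{eq:vdw}
\end{equation}

Let $\Pi$ be the set of prefixes of words in $\Gamma$, including $\varepsilon$, so that $|\Pi|=P+1$. We call its members {\em states}. Let $\sigma(w)$ be the longest suffix of $w$ in $\Pi$, and put $\sigma_t=\sigma(x_1\ldots x_t)$, with $\sigma_0=\varepsilon$. Since $\Pi$ is prefix-closed, $\sigma_t=\sigma(\sigma_{t-1}x_t)$; this is the automaton of~\cite{AC}. A word of $\Gamma$ ends at position $t$ if and only if it is a suffix of $\sigma_t$. Hence $p(x)$ depends only on the multiset $\{\sigma_1,\ldots,\sigma_n\}$.

We say that round $t$ {\em leaves} state $\sigma_{t-1}$. Let $E$ be the set of rounds that leave their state for the last time, and let $R$ be the set of other rounds. Then $|E|\le P+1$. Put $m=|R|$. If $m=0$ the claim follows from clipping, so assume $m\ge1$.

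Let $\mathcal A$ be the set of tuples $(a_t)_{t\in R}\in D^R$ for which the multisets $\{\sigma(\sigma_{t-1}a_t)\}_{t\in R}$ and $\{\sigma_t\}_{t\in R}$ are equal.

\begin{lemma}\label{lem:euler}
There holds $p(x)\le1/|\mathcal A|$.
\end{lemma}
\begin{proof}
We use the last-exit argument of~\cite{BEST}. Take a tuple in $\mathcal A$ and extend it by $a_t=x_t$ for $t\in E$. Form a multigraph on $\Pi$ in which edge $t$ goes from $\sigma_{t-1}$ to $\sigma(\sigma_{t-1}a_t)$ and carries the letter $a_t$. Its in-degrees and out-degrees are those of the walk $\sigma_0,\ldots,\sigma_n$.

Start at $\varepsilon$ and repeatedly take the unused outgoing edge with the smallest index, until there is none. Because of the degrees, this walk stops at $\sigma_n$. At that moment every state has equally many unused incoming and outgoing edges, and $\sigma_n$ has none.

Suppose that some edge is unused, and let $t$ be the largest unused index. Edges out of a state are used in increasing order, so $t$ is the last edge out of $\sigma_{t-1}$. Thus $t\in E$, and this edge enters $\sigma_t$. Then $\sigma_t$ has an unused outgoing edge, which implies $t<n$. The last edge out of $\sigma_t$ is then unused as well. Its index is at least $t+1$, a contradiction.

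The walk therefore spells a string $x'\in D^n$ with the same multiset of states as $x$, so $p(x')=p(x)$. From $x'$ we can read off the ordered list of letters that leave each state, and these lists determine the tuple. Different tuples thus give different strings.
\end{proof}

For $v\in\mathbb R^\Pi_{>0}$ let $q_v(a|h)\propto v_{\sigma(ha)}$. By Example 2 this is a local model with $P$ patterns. Define
\[
S=\sup_{v>0}\prod_{t\in R}q_v(x_t|h_t)=\sup_{v>0}\prod_{t\in R}\frac{v_{\sigma_t}}{\sum_{a\in D}v_{\sigma(\sigma_{t-1}a)}}\,.
\]

\begin{lemma}\label{lem:perm}
There holds $|\mathcal A|\ge(n+1)^{-P}/S$.
\end{lemma}
\begin{proof}
Let $m_\alpha=|\{t\in R\mid\sigma_t=\alpha\}|$, with the convention $0^0=1$. For $t,t'\in R$ put
\[
A_{tt'}=|\{a\in D\mid\sigma(\sigma_{t-1}a)=\sigma_{t'}\}|.
\]
The permanent of $A$ counts pairs consisting of a tuple $(a_t)$ and a bijection $t\mapsto t'$ of $R$ with $\sigma(\sigma_{t-1}a_t)=\sigma_{t'}$ for all $t$. Hence $\operatorname{per}A=|\mathcal A|\prod_\alpha m_\alpha!$.

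Given positive numbers $(z_t)_{t\in R}$, let $v_\alpha$ be the sum of $z_t$ over $t\in R$ with $\sigma_t=\alpha$. Then $\sum_{t'}A_{tt'}z_{t'}=\sum_av_{\sigma(\sigma_{t-1}a)}$. The inequality between arithmetic and geometric means gives
\[
\prod_{t\in R}z_t\le\prod_{t\in R}v_{\sigma_t}\Big/\prod_\alpha m_\alpha^{m_\alpha}.
\]
So the ratio in~\eqref{eq:vdw} is at least $\prod_\alpha m_\alpha^{m_\alpha}/S$. (Entries $v_\alpha$ with $m_\alpha=0$ are zero; replace them by positive numbers tending to zero.) We obtain
\[
|\mathcal A|\ge\frac1S\cdot\frac{m!}{\prod_\alpha m_\alpha!}\prod_\alpha\Big(\frac{m_\alpha}m\Big)^{m_\alpha}.
\]
The factor after $1/S$ is the probability of the count vector $(m_\alpha)$ under the multinomial distribution with mean $(m_\alpha)$. This vector is a mode of that distribution~\cite[Sec.~11.1]{CT}, and there are at most $(m+1)^P$ count vectors. The factor is therefore at least $(n+1)^{-P}$.
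\end{proof}

The two lemmas give $S\ge p(x)/(n+1)^P$. Choose $v$ with $\prod_{t\in R}q_v(x_t|h_t)\ge S/(n+1)$. The rounds of $R$ then contribute at most $\ln(1/p(x))+(P+1)\ln(n+1)$ to $\Lambda(q_v)$. By clipping, the rounds of $E$ contribute at most $(P+1)k\ln(n+1)$. \qed

\section{Learning from independent samples}\label{sec:iid}
We now allow the weights to depend on the position, as they do in~\cite{TK}. A {\em placed word} is a non-empty word together with the interval of $[1,n]$ that it occupies. A {\em placed model} is given by a non-empty set $\Pi^\circ$ of placed words with positive weights. Its probability $p(x)$ is proportional to the product of the weights of the placed words that occur in $x$. Let $\|p\|$ be the number of distinct non-empty placed prefixes of members of $\Pi^\circ$. If the words of $\Gamma$ are placed at all positions, then $\|p\|\le nP$.

\begin{theorem}\label{th:iid}
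There is a polynomial-time algorithm with the following property. Given $m$ independent samples from an arbitrary distribution $\mu$ on $D^n$, it outputs a distribution $\widehat p$ such that
\[
\mathbb E\,\KL(\mu\,\|\,\widehat p)\le\inf_p\left\{\KL(\mu\,\|\,p)+O\!\left(\frac{k\,\|p\|\log(mn)}m\right)\right\},
\]
where the infimum is over all placed models. The distribution $\widehat p$ can be evaluated and sampled in polynomial time.
\end{theorem}
\begin{proof}
Encode a string as $\langle1\rangle x_1\langle2\rangle x_2\ldots\langle n\rangle x_n$, where the markers $\langle j\rangle$ are side symbols given in unscored rounds. Run Algorithm~\ref{alg:mix} on the concatenation of the encoded samples $x^1,\ldots,x^m$, with horizon $2mn$. Let $Q_l$ be the distribution that it assigns to the $l$-th string after seeing the earlier ones. Output $\widehat p=\frac1m\sum_lQ_l$, as in the standard online-to-batch conversion~\cite{YB}.

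Fix $p$. Let $\Pi_j$ consist of the empty word and the placed prefixes that end at position $j$. Let $\sigma$ be the longest suffix of $x_1\ldots x_j$ in $\Pi_j$. Suppose that a member of $\Pi^\circ$ covers position $j$ and occurs in some completion of $x_1\ldots x_j$. Its part up to position $j$ belongs to $\Pi_j$, and so is a suffix of $\sigma$.

Now multiply the weights of the occurring words that end at position $j$ or later, and sum over all completions. By the previous paragraph, the result is a positive number $v_{j,\sigma}$ that depends only on $j$ and $\sigma$. Words that end before $j$ do not involve $x_j$. Hence
\[
p(x_j|x_1\ldots x_{j-1})\propto v_{j,\sigma}/v_{j,\varepsilon}.
\]
Encode placed prefixes with the same markers. An encoded prefix can match only at its own position, and only inside the current sample. By Example 2, the conditional distributions above form a single local model with $\|p\|$ patterns. Its loss on the concatenation is $\sum_l\ln(1/p(x^l))$.

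Theorem~\ref{th:mix} gives $\sum_l\ln(p(x^l)/Q_l(x^l))=O(k\|p\|\log(mn))$ for every sample. Since $x^l$ is independent of $Q_l$, taking expectations yields
\[
\sum_l\mathbb E\,\KL(\mu\|Q_l)\le m\,\KL(\mu\|p)+O(k\|p\|\log(mn)).
\]
The theorem follows from the convexity of $\KL(\mu\|\cdot)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The following bounds hold regardless of running time. Part (b) shows that $P$ cannot be replaced by $s$ for global models. The two kinds of normalization thus differ: a long pattern costs no more to learn than a short one in our bound for local models, but it must cost more in a global model.

\begin{theorem}
Let $Q$ be any predictor.\\
(a) For every $s\in[1,n]$ there are a string and a local model with $s+1$ patterns against which $Q$ has regret at least $s\ln(n(|D|-1)/s)-1$.\\
(b) For every $P\in[1,n]$ there are a string and a global model with a single pattern, of length $P$, against which $Q$ has regret at least $P\ln|D|-\ln(2P)-1$.
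\end{theorem}
\begin{proof}
We view $Q$ as a distribution on $D^n$.

\runin{Part (a)} Fix a letter $0\in D$. There are $\binom ns(|D|-1)^s\ge(n(|D|-1)/s)^s$ strings with exactly $s$ letters different from $0$. One of them, $x$, has $Q(x)\le(n(|D|-1)/s)^{-s}$. Take the pattern $0$ with weight $c$. For every $t$ with $x_t\ne0$, take the pattern $h_tx_t$ with weight $c^2$; it starts with $\#$, so it matches only in round $t$. The probability of $x$ under this model tends to $1$ as $c\to\infty$.

\runin{Part (b)} For $\alpha\in D^P$ let $Y_\alpha\subseteq D^n$ be the set of strings with the largest possible number of occurrences of $\alpha$. This number is at least $\lfloor n/P\rfloor\ge n/(2P)$. A string has at most $n$ windows of length $P$, so it lies in at most $2P$ of the sets $Y_\alpha$. Hence $Q(Y_\alpha)\le2P/|D|^P$ for some $\alpha$, and some $x\in Y_\alpha$ has $Q(x)\le2P/(|D|^P|Y_\alpha|)$. For $\Gamma=\{\alpha\}$ we have $p(x)\to1/|Y_\alpha|$ as $c_\alpha\to\infty$.
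\end{proof}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. {\em Simon Stevin}, 28, 1951.
\bibitem{AC} A. Aho and M. Corasick. Efficient string matching: an aid to bibliographic search. {\em Comm. ACM}, 18, 1975.
\bibitem{Barvinok} A. Barvinok. Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. {\em Int. Math. Res. Notices}, 2009.
\bibitem{BE} R. Begleiter and R. El-Yaniv. Superior guarantees for sequential prediction and lossless compression via alphabet decomposition. {\em JMLR}, 7:379--411, 2006.
\bibitem{BEY} R. Begleiter, R. El-Yaniv and G. Yona. On prediction using variable order Markov models. {\em JAIR}, 22, 2004.
\bibitem{CW} J. Cleary and I. Witten. Data compression using adaptive coding and partial string matching. {\em IEEE Trans. Commun.}, 32, 1984.
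\bibitem{CT} T. Cover and J. Thomas. {\em Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{Feder} M. Feder, Y. Fogel, R. Urbanke and I. Shoshani. A layered simplex architecture for large alphabets. arXiv:2608.19908, 2026.
\bibitem{FSSW} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. {\em STOC}, 1997.
\bibitem{Gurvits} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. {\em Electron. J. Combin.}, 15, R66, 2008.
\bibitem{HS} D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. {\em Machine Learning}, 27, 1997.
\bibitem{HW} M. Herbster and M. Warmuth. Tracking the best expert. {\em Machine Learning}, 32, 1998.
\bibitem{Hutter} M. Hutter. Sparse adaptive Dirichlet-multinomial-like processes. {\em COLT}, 2013.
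\bibitem{KakadeNg} S. Kakade and A. Ng. Online bounds for Bayesian algorithms. {\em NIPS}, 2004.
\bibitem{KMR} R. Karp, R. Miller and A. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. {\em STOC}, 1972.
\bibitem{Katz} S. Katz. Estimation of probabilities from sparse data for the language model component of a speech recognizer. {\em IEEE Trans. ASSP}, 35, 1987.
\bibitem{KW} J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. {\em Inf. Comput.}, 132, 1997.
\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. {\em FOCS}, 2017.
\bibitem{KneserNey} R. Kneser and H. Ney. Improved backing-off for $m$-gram language modeling. {\em ICASSP}, 1995.
\bibitem{Lavergne} T. Lavergne and F. Yvon. Learning the structure of variable-order CRFs: a finite-state perspective. {\em EMNLP}, 2017.
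\bibitem{MSW} A. Mart\'in, G. Seroussi and M. Weinberger. Linear time universal coding and time reversal of tree sources via FSM closure. {\em IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem{McCallum} A. McCallum. Efficiently inducing features of conditional random fields. {\em UAI}, 2003.
\bibitem{PS} F. Pereira and Y. Singer. An efficient extension to mixture techniques for prediction and decision trees. {\em Machine Learning}, 36, 1999.
\bibitem{ST} D. Sleator and R. Tarjan. A data structure for dynamic trees. {\em JCSS}, 26, 1983.
\bibitem{Stolcke} A. Stolcke. Entropy-based pruning of backoff language models. 1998. arXiv:cs/0006025.
\bibitem{Suresh} A. T. Suresh, B. Roark, M. Riley and V. Schogol. Approximating probabilistic models as weighted finite automata. {\em Computational Linguistics}, 47, 2021.
\bibitem{Svete} A. Svete, B. Dayan, T. Vieira, R. Cotterell and J. Eisner. Algorithms for acyclic weighted finite-state automata with failure arcs. {\em EMNLP}, 2022.
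\bibitem{TK} R. Takhanov and V. Kolmogorov. Inference algorithms for pattern-based CRFs on sequence data. {\em ICML}, 2013. Full version: arXiv:1210.0508.
\bibitem{TVW} T. Tjalkens, P. Volf and F. Willems. A context-tree weighting method for text generating sources. {\em DCC}, 1997.
\bibitem{Vieira} T. Vieira, R. Cotterell and J. Eisner. Speed-accuracy tradeoffs in tagging with variable-order CRFs and structured sparsity. {\em EMNLP}, 2016.
\bibitem{Whittle} P. Whittle. Some distribution and moment formulae for the Markov chain. {\em J. Royal Stat. Soc. B}, 17, 1955.
\bibitem{WST} F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. {\em IEEE Trans. Inf. Theory}, 41, 1995.
\bibitem{Wood} F. Wood, C. Archambeau, J. Gasthaus, L. James and Y. W. Teh. A stochastic memoizer for sequence data. {\em ICML}, 2009.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.}, 27, 1999.
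\bibitem{Ye} N. Ye, W. S. Lee, H. L. Chieu and D. Wu. Conditional random fields with high-order features for sequence labeling. {\em NIPS}, 2009.
\end{thebibliography}

\end{document}
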